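\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Accelerated Value Iteration for Reward Maximization\\ and Empowerment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leibfried, Pascual-D\'iaz and Grau-Moya formulated a Bellman principle that adds empowerment to an extrinsic reward, and solved it by nesting the Blahut-Arimoto algorithm inside value iteration. For accuracy $\epsilon$, discount factor $\gamma$ and empowerment weight $\beta$, their scheme takes $\tilde{\mathcal O}(\beta(1-\gamma)^{-2}\epsilon^{-1})$ sweeps over the transition model. We give a deterministic scheme that finds $\epsilon$-optimal values and an $\epsilon$-optimal policy in $\tilde{\mathcal O}((1-\gamma)^{-1}\sqrt{\beta/\epsilon})$ sweeps, for every $\epsilon\le\beta$. The bound hides a single logarithm and holds for all finite transition models. As a special case, the capacity of any channel with $n$ inputs can be computed in $\mathcal O(\epsilon^{-1/2}\log(n/\epsilon))$ sweeps, compared with $\mathcal O(\epsilon^{-1}\log n)$ for Blahut-Arimoto. We also prove that the exponent $1/2$ is optimal within a class of methods that contains both algorithms.
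\end{abstract}

\section{Introduction}

Empowerment measures an agent's influence on its environment by the mutual information between actions and resulting states~\cite{Klyubin}. Leibfried et al.~\cite{Leibfried} added this information to the reward of a discounted Markov decision problem (MDP). They proved that optimal values exist, are unique, and are the limit of a two-level value iteration. Each backup in that scheme is a channel capacity problem, handled by the Blahut-Arimoto algorithm~\cite{Arimoto,Blahut} with error $\mathcal O(1/M)$ after $M$ steps.

We strengthen the quantitative part of their result. The bottleneck is the rate $1/M$, which dates from 1972. To our knowledge, no better exponent has been proven for a method that has the same cost per step, covers all channels, and depends only logarithmically on the alphabet sizes. The modern explanation of this rate is that mutual information is smooth relative to entropy~\cite{Matz,He}, and Aguirre and Ostrovskii~\cite{Aguirre} recently showed that this property alone does not permit acceleration. We identify a further property of mutual information that does. The paper provides:
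\begin{itemize}
\item a value iteration with momentum that lowers the dependence on accuracy from $\epsilon^{-1}$ to $\epsilon^{-1/2}$ and the dependence on the horizon from quadratic to linear,
\item the same gain in accuracy for the capacity of an arbitrary discrete memoryless channel,
\item lower bounds showing that plain Blahut-Arimoto steps cannot reach this rate, and that no symmetric method has a smaller exponent of $1/\epsilon$.
\end{itemize}

\section{Background}

\subsection{Reward Maximization with Empowerment}

Consider finite sets $\mathcal S$ and $\mathcal A$ of states and actions, with $n=|\mathcal A|\ge2$, transitions $\mathcal P(s'|s,a)$, rewards $\mathcal R(s,a)$, and weights $\alpha\ge0$, $\beta>0$. For $\gamma\in[0,1)$ put
\[
H=\frac1{1-\gamma},\qquad \eta=\alpha\max_{s,a}|\mathcal R(s,a)|+\beta\log n .
\]
Logarithms are natural. Inequalities, products and functions of vectors are entrywise, and $c_+=\max\{c,0\}$. Let $I_s(\pi)$ be the mutual information between $a\sim\pi(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. With the inverse dynamics model maximized out, the operators of~\cite{Leibfried} read
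\[
B_\pi V(s)=\sum_a\pi(a|s)\Big(\alpha\mathcal R(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V(s')\Big)+\beta I_s(\pi),\qquad B_\star V=\max_\pi B_\pi V .
\]
Both are monotone $\gamma$-contractions in the maximum norm. Their fixed points satisfy $V^\pi\le V^\star$, with equality for some policy $\pi^\star$, and $\|V^\star\|_\infty\le\eta H$; see~\cite[Theorem~1 and Corollary~2]{Leibfried}. We write $P_\pi$ for the state transition matrix of $\pi$.

Let $N\le|\mathcal S|^2|\mathcal A|$ be the number of nonzero transition probabilities. A \emph{sweep} is $\mathcal O(N)$ operations on real numbers, including $\exp$ and $\log$. Theorem~2 of~\cite{Leibfried} reaches accuracy $\epsilon$ with $i=\mathcal O(H\log(2\eta H/\epsilon))$ backups. By Proposition~3 there, $M$ inner steps from the uniform policy compute a backup up to $\beta\log(n)/M$. These errors accumulate by a factor $H$, so the total number of sweeps is
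\begin{equation}\label{eq:old}
iM=\mathcal O\Big(\frac{\beta H^2\log n}{\epsilon}\,\log\frac{2\eta H}{\epsilon}\Big).
\end{equation}

\subsection{Blahut-Arimoto Steps}\label{sec:ba}

Dividing $\alpha$, $\eta$, $\epsilon$ and all values by $\beta$ reduces the problem to $\beta=1$. \emph{We use these units in this subsection, in the algorithm and in its analysis.}

Fix a state $s$, which we omit from the notation, and put $W_{ja}=\mathcal P(j|s,a)$, where $j$ ranges over the possible successors of $s$. For a positive vector $x\in\mathbb R^{\mathcal A}$, not necessarily normalized, define
\[
r_a(V)=\alpha\mathcal R(s,a)+\gamma\sum_jW_{ja}V(j)-V(s),\qquad
g_a(x;V)=r_a(V)+\sum_jW_{ja}\log\frac{W_{ja}}{(Wx)_j}.
\]
We call $g_a$ the \emph{advantage} of $a$. It is convex and nonincreasing in $x$. Since $\sum_jW_{ja}=1$ and $(Wx)_j\ge W_{ja}x_a$, it satisfies
\begin{equation}\label{eq:g}
g_a(mx;V)=g_a(x;V)-\log m\quad(m>0),\qquad g_a(x;V)\le r_a(V)-\log x_a .
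\end{equation}
For a distribution $p$ on $\mathcal A$, let $J(p;V)=B_pV(s)-V(s)$. This is concave in $p$, and equals $\langle p,g(p;V)\rangle$ when $p>0$. We use the divergence $D(x\|y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$.

A Blahut-Arimoto step, which is one inner iteration of~\cite{Leibfried}, maps a distribution $p>0$ to
\begin{equation}\label{eq:ba}
p^+=p\,e^{g(p;V)}/Z,\qquad Z=\langle p,e^{g(p;V)}\rangle .
\end{equation}
For any distribution $u$ we have $J(u;V)+D(Wu\|Wp)=\langle u,g(p;V)\rangle=\log Z+\langle u,\log(p^+/p)\rangle$. This yields the classical inequalities~\cite{Arimoto}
\begin{equation}\label{eq:baineq}
J(u;V)\le\log Z+\langle u,\log(p^+/p)\rangle,\qquad J(p;V)\le\log Z\le J(p^+;V).
\end{equation}
For the last two, take $u=p$ and $u=p^+$ and use the data-processing inequality.

\section{Motivation: Adding Momentum to Blahut-Arimoto}

One could try to improve~\eqref{eq:old} by a sharper analysis or by warm-starting the inner loop. Neither removes the factor $1/\epsilon$.

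\begin{proposition}{Cost of Plain Steps.}\label{prop:plain}
For all $n\ge2$, $\gamma\in(0,1)$ and $\beta,\epsilon>0$ there is an MDP with $n$ actions on which at least $\beta H\log(n)/(4\epsilon)$ Blahut-Arimoto steps are needed to turn the uniform policy into an $\epsilon$-optimal one, however the values are updated in between. If the two-level scheme starts from $V=0$ and runs $M$ steps from the uniform policy in each of $i$ backups, then $\epsilon$-accurate values require $iM\ge\gamma\beta H^2\log(n)/(4\epsilon)$.
\end{proposition}

\noindent\textbf{Proof.} Take a single state and $\alpha=1$. One action $a_1$ pays $4\epsilon/H$ and the others pay $0$. The information term vanishes, so $V^\pi=4\epsilon\pi(a_1)$ and $V^\star=4\epsilon$. Each step multiplies the odds of $a_1$ by $\exp(4\epsilon/(\beta H))$, and these odds must grow from $1/(n-1)$ to $3$. Since $3(n-1)\ge n$, the first claim follows. By~\eqref{eq:baineq}, the value after $i$ backups is at most $4\epsilon(1-\gamma^i)\pi^{(M)}(a_1)$, where $\pi^{(M)}$ is the last inner policy. Accuracy $\epsilon$ thus needs both $\pi^{(M)}(a_1)\ge3/4$ and $\gamma^i\le1/4$. The latter gives $i\ge1/\log(1/\gamma)\ge\gamma H$. \hfill$\square$

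\medskip
We therefore use Nesterov momentum~\cite{Nesterov} in the form of Auslender and Teboulle~\cite{Auslender,Tseng}. An auxiliary vector $z$ takes increasingly long multiplicative steps, and the main iterate $x$ is a running average of $z$. The usual proof breaks down here. The progress of a step is measured at $z$, while the curvature of the objective is incurred near $x$, and their ratio is large when $Wz$ far exceeds $Wx$.

Our idea is that the iteration corrects this mismatch by itself, provided $z$ is kept above a tiny floor. Averaging can only slowly remove mass from $Wx$, so an advantage can only \emph{rise slowly}. A large advantage would then have been large for a long time, and would have lifted $z_a$ from the floor to an impossible height. Hence $z$ never grows quickly. It follows that a large mismatch takes several steps to build up. During those steps the successors of the affected action gain mass, its advantage falls, and its weight collapses before the curvature can do harm. The next section makes this precise while the values are changing as well.

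\section{Accelerated Value Iteration in Empowered MDPs}

The main result comes first: for $0<\epsilon\le\beta$, the scheme below replaces~\eqref{eq:old} by
\begin{equation}\label{eq:new}
\mathcal O\Big(H\sqrt{\frac\beta\epsilon}\;\log\frac{n\eta H}{\epsilon}\Big)
\end{equation}
sweeps, with an absolute constant. In units where $\beta=1$, its parameters are
\[
\delta=\frac{\epsilon}{16n\eta H^2},\quad L=2\log\frac1\delta+14,\quad T=1000L,\quad \omega=\frac1{80H},\quad t_k=T+\omega k,\quad K=\Big\lceil\frac{150HT}{\sqrt\epsilon}\Big\rceil .
\]
The scheme stores values $V$ and a policy $\hat\pi$, initially $V\equiv-\eta H$ and the uniform policy. It changes them only through an operation $\textsc{Raise}(p,d)$, applied at all states at once. At a state $s$, this operation takes a distribution $p$ and a number $0\le d\le J(p;V)_+$. It adds $d$ to $V(s)$ and, if $d>0$, sets $\hat\pi(\cdot|s)=p$.

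\medskip
\noindent\textbf{Warm Start.} An \emph{epoch of length $M$} resets $p$ to the uniform distribution at every state and then repeats the following $M$ times: compute $(p^+,Z)$ by~\eqref{eq:ba}, call $\textsc{Raise}(p^+,(\log Z)_+)$, and set $p=p^+$. Run $\lceil\log_2(2\eta H)\rceil$ epochs of length $\lceil2H\rceil$, then one of length $\lceil H(1+2\log n)\rceil$. Call the resulting values $V_0$.

With $V_0$ held fixed, let $p_0,p_1,\dots$ be the iterates of~\eqref{eq:ba} from $p_0\propto e^{r(V_0)}$. Let $\bar p$ be the mean of the first $\lceil\log n\rceil$ of them, and put $x_0=z_0=9\big((1-n\delta)\bar p+\delta\mathbf 1\big)$.

\medskip
\noindent\textbf{Accelerated Loop.} For $k=0,\dots,K-1$, compute at every state
\begin{equation}\label{eq:loop}
\begin{aligned}
y_k&=(1-1/t_k)\,x_k+z_k/t_k, &\qquad \sigma_k&=(t_k/T)\,g(y_k;V_k),\\
z_{k+1}&=\max\{\delta,\;z_ke^{\sigma_k}\}, & x_{k+1}&=(1-1/t_k)\,x_k+z_{k+1}/t_k,\\
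\pi_{k+1}&=x_{k+1}/\|x_{k+1}\|_1, & d_k&=J(\pi_{k+1};V_k)_+/t_k,
\end{aligned}
\end{equation}
and call $\textsc{Raise}(\pi_{k+1},d_k)$, so that $V_{k+1}=V_k+d_k$. Return $V_K$ and $\hat\pi$.

\subsection{Convergence at the Accelerated Rate}

\begin{theorem}{Accelerated Convergence of Values and Policies.}\label{thm:main}
For every finite MDP and every $0<\epsilon\le\beta$, the scheme stops within the number of sweeps in~\eqref{eq:new}, and its output satisfies
\[
V^\star-\epsilon\;\le\;V_K\;\le\;V^{\hat\pi}\;\le\;V^\star .
\]
\end{theorem}

\noindent\textbf{Proof.} Every iteration costs one sweep. The warm start has $\mathcal O(HL)$ iterations and the loop has $K$. As $n\eta/\epsilon\ge2\log2>1$, we have $L=\mathcal O(\log(n\eta H/\epsilon))$, which gives~\eqref{eq:new}. The last two inequalities hold after any sequence of raises, by Lemma~\ref{lem:raise} in Appendix~\ref{app:warm}. The first is obtained in four steps. Proposition~\ref{prop:warm} describes the starting point, Proposition~\ref{prop:growth} bounds the growth of $z$, and Proposition~\ref{prop:curv} uses this bound to cancel the curvature errors. Proposition~\ref{prop:complete} then bounds the value gap. \hfill$\square$

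\begin{proposition}{Quality of the Warm Start.}\label{prop:warm}
We have $0\le V^\star-V_0\le1$. At every state, $g(x_0;V_0)\le0$ and $J(x_0/9;V_0)\ge-17/8$.
\end{proposition}

This needs only the classical inequalities~\eqref{eq:baineq}; see Appendix~\ref{app:warm}. For the next two steps, fix a state and attach two numbers to each action:
\[
v_{k,a}=t_k\,g_a(x_k;V_k),\qquad \rho_{k,a}=\sum_jW_{ja}\frac{(Wz_k)_j}{(Wx_k)_j}.
\]
The first is a rescaled advantage. The second is the mismatch between $z_k$ and $x_k$ as seen by action $a$.

\begin{proposition}{Slow Growth.}\label{prop:growth}
At every state, for every action $a$ and $0\le k<K$,
\[
v_{k,a}\le90L,\qquad z_{k+1,a}\le e^{1/10}z_{k,a},\qquad \rho_{k+1,a}\le e^{1/10}\rho_{k,a}.
\]
If $1\le k<K$, then also
\begin{equation}\label{eq:feedback}
v_{k,a}\le v_{k-1,a}+4-\rho_{k,a}.
\end{equation}
\end{proposition}

\noindent\textbf{Proof Outline.} Inequality~\eqref{eq:feedback} says that advantages rise slowly and that a mismatch pushes them down. It implies the invariant $(v_{k,a})_+^2\le16+8T\log(z_{k+1,a}/\delta)$, and~\eqref{eq:g} keeps the logarithm below $L$. Appendix~\ref{app:growth} has the full proof.

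\begin{proposition}{Cancellation of Curvature Errors.}\label{prop:curv}
At every state,
\[
\sum_{k<K}t_k^2\,D(Wx_{k+1}\|Wy_k)\;\le\;T\sum_{k<K}D(z_{k+1}\|z_k).
\]
\end{proposition}

\noindent\textbf{Proof Outline.} The standard analysis of acceleration asks for this inequality term by term. We prove it in total. When $\rho_{k,a}>T/5$, Proposition~\ref{prop:growth} shows that the mismatch was already large in the ten preceding steps. By~\eqref{eq:feedback}, the weight of $a$ is then at the floor or has just dropped sharply, and that drop pays for the current error. Appendix~\ref{app:curv} has the full proof.

\begin{proposition}{Bound on the Value Gap.}\label{prop:complete}
We have $\|V^\star-V_K\|_\infty\le16640\,(HT/K)^2+\epsilon/4\le\epsilon$.
\end{proposition}

Here the changing values add an error proportional to $\omega$ times the accumulated value gap. Our choice of $\omega$ lets the Bellman contraction absorb it; see Appendix~\ref{app:complete}.

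\begin{corollary}{Channel Capacity.}\label{cor:capacity}
Consider a discrete memoryless channel with $n\ge2$ inputs and $N$ nonzero transition probabilities, and let $0<\epsilon\le1$. An input distribution whose mutual information is within $\epsilon$ of the capacity can be computed deterministically with $\mathcal O(N\epsilon^{-1/2}\log(n/\epsilon))$ operations.
\end{corollary}

\noindent\textbf{Proof.} Take $\alpha=\gamma=0$ and $\beta=1$, so that $H=1$ and $\eta=\log n$. Let the states be the channel outputs, and use the channel as $W$ at every state. Then $V^\star$ is the capacity. The states do not interact, so it suffices to run the scheme at one of them. \hfill$\square$

\subsection{Optimality of the Exponent in a Chain Example}

Call a method \emph{symmetric} if it has the following form. It works with arrays indexed by $s$, by $(s,a)$ or by $(s,s')$, starting from constant arrays and $\mathcal R$. At no cost, it may apply a common function to corresponding entries of arrays of equal shape, sum or maximize over the second index, and copy a state array along a new index. At unit cost, it may form one of the \emph{products}
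\[
x\mapsto\Big(\sum_af(\mathcal P(s'|s,a))\,x(s,a)\Big)_{s,s'},\qquad
w\mapsto\Big(\sum_{s'}f(\mathcal P(s'|s,a))\,w(s,s')\Big)_{s,a},
\]
for any function $f$ with $f(0)=0$. Its output policy is one of its arrays. The class contains the scheme of~\cite{Leibfried} with uniform initialization, its variants with longer steps, and ours. Each of these uses $\mathcal O(1)$ products per sweep.

\begin{theorem}{Lower Bound for Symmetric Methods.}\label{thm:lower}
For every $k\ge0$ there is an MDP with $2k+3$ actions on which any policy $\pi$ returned by a symmetric method after at most $k$ products satisfies $V^\star-V^\pi\ge\beta H/(8(k+2)^2)$.
\end{theorem}

\noindent\textbf{Proof.} We adapt the chain construction of smooth convex optimization~\cite{Nesterov}. Let $n=2k+3$, $\mathcal A=\{1,\dots,n\}$, $\mathcal S=\{0,\dots,n\}$ and $\mathcal R=0$. From every state, action $a$ leads to $a-1$ or $a$ with probability $1/2$ each.

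After $i\le k$ products, no array depends on its first index, all $(s,a)$-arrays are constant on $i+1\le a\le n-i$, and all $(s,s')$-arrays are constant on $i\le s'\le n-i$. This follows by induction: free operations preserve these properties, and a product only adds two neighboring entries and rescales. The output therefore uses the same distribution $p$ at all states, and $p_{k+1}=p_{k+2}$.

The mutual information of $p$ is the entropy of $Wp$ minus $\log2$. It is maximized by the uniform distribution $p^\star$ on odd actions, because $Wp^\star$ is uniform. Hence $V^\star-V^\pi=\beta H\,D(Wp\|Wp^\star)$. Put $h=p-p^\star$ and $h_0=h_{n+1}=0$, so that $(Wh)_j=(h_j+h_{j+1})/2$. Telescoping with alternating signs from both ends of the chain gives
\[
\frac2{n+1}=|h_{k+1}-h_{k+2}|\le|h_{k+1}|+|h_{k+2}|\le\sum_{j\ne k+1}|h_j+h_{j+1}|\le2\|Wh\|_1 .
\]
Pinsker's inequality now yields $D(Wp\|Wp^\star)\ge1/(2(n+1)^2)=1/(8(k+2)^2)$. \hfill$\square$

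\medskip
\noindent\textbf{Conclusion.} \emph{For fixed $\gamma$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case cost of finding an $\epsilon$-optimal policy by a symmetric method. It is $\sqrt{\beta/\epsilon}$ products, up to the logarithm in~\eqref{eq:new}.}

\subsection{Relation to Existing Algorithms and Analyses}

Our guarantees and techniques compare with earlier work in the following ways.
\begin{itemize}
\item Longer Blahut-Arimoto steps~\cite{Matz,Yu} and local analyses~\cite{Nakagawa} give gains that depend on the channel. In the geometric rate of~\cite{Fasoulakis}, the contraction factor depends on the target accuracy. The smoothing method of~\cite{Sutter} needs a number of steps of order $1/\epsilon$. The fast gradient bounds of~\cite{Chu} for R\'enyi-type capacities fall behind Blahut-Arimoto as the order tends to one.
\item Capacity can also be written as a geometric program~\cite{Chiang}. Interior-point methods then depend logarithmically on $1/\epsilon$, but solve a linear system at every step. Our improvement concerns running times nearly linear in $N$, and we do not claim to beat these methods at very high accuracy.
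\item The recursion for $x_k,y_k,z_k$ and the one-step inequality~\eqref{eq:onestep} are standard~\cite{Auslender,Tseng}. Under relative smoothness, the accelerated rates of~\cite{Hanzely,Yamashita} are conditional on certain gain factors staying bounded, and in general acceleration is impossible~\cite{Dragomir,Aguirre}. Propositions~\ref{prop:growth} and~\ref{prop:curv} are our replacement for that condition. A floor on multiplicative weights is a known device from online learning~\cite{Herbster}.
\item Empowered MDPs are regularized MDPs~\cite{Geist} whose regularizer depends on the state and need not be strongly convex. The linear rates of policy and value mirror descent~\cite{Lan,Jia} count proximal steps that contain the regularizer. Here each such step is itself a capacity-type problem. Our warm start adapts the telescoping and restarting argument of Jia and Lan~\cite{Jia}, and Appendix~\ref{app:complete} uses a weighted form of it. Certifying a policy through monotone values follows~\cite{Sidford}.
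\item Nonnegativity of the data is known to allow acceleration without dependence on the size of the entries in packing problems~\cite{AllenZhu} and in least squares~\cite{Diakonikolas}. Those results, which use randomized coordinate steps, suggested looking for a similar effect here. See~\cite{Kornowski} for recent work on packing and covering.
\end{itemize}

\section{Conclusion}

Up to a logarithm, an MDP with empowerment can be solved within $\sqrt{\beta/\epsilon}$ times the usual bound for ordinary value iteration, with no assumption on the transitions. The same argument accelerates the computation of channel capacity. The constants were chosen to keep the proofs short, and we make no claim about practical running times.

A factor $\sqrt H$ separates Theorems~\ref{thm:main} and~\ref{thm:lower}, and we leave it open which side is tight. It is also open whether the exponent $1/2$ can be lowered by nearly linear-time methods outside the symmetric class.

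\appendix

\section{Theoretical Analysis}

Throughout, $\beta=1$ and $0<\epsilon\le1$. Since $\eta\ge\log2$, the parameters satisfy
\begin{equation}\label{eq:params}
n\delta\le\frac18,\qquad 2n\delta\eta H=\frac{\epsilon}{8H},\qquad \log\frac{e^2t_K}{\delta}\le L .
\end{equation}
For the last bound put $\lambda=\log(1/\delta)$. As $\delta\le\epsilon$, we have $t_K\le3T/\sqrt\epsilon\le3000Le^{\lambda/2}$. Also $\log L\le\log14+\lambda/7$. The left side is thus at most $2+\log42000+(3/2+1/7)\lambda\le14+2\lambda$. Note also that all entries of $x_k,y_k,z_k$ are at least $\delta$.

\subsection{Proof of Proposition~\ref{prop:warm}}\label{app:warm}

\begin{lemma}{Certified Values.}\label{lem:raise}
After any sequence of raises, $V\le B_{\hat\pi}V$ and $-\eta H\le V\le V^{\hat\pi}\le V^\star$. At each state $s$, we have $\max_pJ(p;V)\ge0$, and every distribution $p$ satisfies
\[
-2\eta H\le J(p;V)\le V^\star(s)-V(s).
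\]
The lower bound on $J$ also holds with $V^\star$ in place of $V$.
\end{lemma}

\noindent\textbf{Proof.} Initially $B_{\hat\pi}V\ge-\eta-\gamma\eta H=V$. If a raise turns $(V,\hat\pi)$ into $(V',\hat\pi')$, then $V\le V'\le B_{\hat\pi'}V\le B_{\hat\pi'}V'$. So $V\le B_{\hat\pi}V$ persists. This gives $\max_pJ(p;V)\ge0$ and, by iterating $B_{\hat\pi}$, also $V\le V^{\hat\pi}$. Next, $B_pV(s)\le B_\star V^\star(s)=V^\star(s)$ gives the upper bound on $J$. Finally, $\|V\|_\infty\le\eta H$ implies $J(p;V)\ge-\eta-\gamma\eta H-\eta H=-2\eta H$. \hfill$\square$

\medskip
\noindent\textbf{Proof of the proposition.} The raises in an epoch are admissible by~\eqref{eq:baineq}. Let $U_0\le\dots\le U_M\le V^\star$ be the values during one epoch. The numbers $J(\pi^\star(\cdot|s);U_i)$ form the vector $(\mathrm{Id}-\gamma P_{\pi^\star})(V^\star-U_i)$. Sum the first inequality of~\eqref{eq:baineq} with $u=\pi^\star(\cdot|s)$ over the epoch. The logarithms of the policy ratios telescope to at most $\log n$, so
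\[
(\mathrm{Id}-\gamma P_{\pi^\star})\sum_{i<M}(V^\star-U_i)\le U_M-U_0+\log n\le\|V^\star-U_0\|_\infty+\log n .
\]
The inverse of $\mathrm{Id}-\gamma P_{\pi^\star}$ is nonnegative with row sums $H$. Therefore
\[
\|V^\star-U_M\|_\infty\le\frac HM\big(\|V^\star-U_0\|_\infty+\log n\big).
\]
The gap is initially at most $2\eta H$. The short epochs bring it to at most $1+\log n$, and the last epoch brings it to at most $1$.

Now fix a state and omit the argument $V_0$. By Lemma~\ref{lem:raise}, a maximizer $u$ of $J$ has $0\le J(u)\le1$. Put $\Lambda=\sum_ae^{r_a}$ and $\ell=\lceil\log n\rceil$, and let $Z_i$ be the normalizer in the step from $p_i$. Mutual information lies between $0$ and the input entropy $\operatorname{Ent}$, so
\[
0\le J(u)\le\langle u,r\rangle+\operatorname{Ent}(u)\le\log\Lambda,\qquad
J(p_0)\ge\langle p_0,r\rangle\ge\log\Lambda-\log n\ge-\log n .
\]
By~\eqref{eq:baineq}, $J(p_0)\le\log Z_i\le J(p_{i+1})\le1$ for all $i$. By~\eqref{eq:g}, $p_{i+1}\le e^r/Z_i\le np_0$. Consequently
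\[
\sum_{i<\ell}g(p_i)=\log\frac{p_\ell}{p_0}+\sum_{i<\ell}\log Z_i\le\log n+\ell\le2\ell,
\]
and, using~\eqref{eq:baineq} once more,
\[
\sum_{i<\ell}J(p_i)\ge J(p_0)+\sum_{i<\ell-1}\log Z_i\ge J(p_0)+(\ell-1)J(u)-\Big\langle u,\log\frac{p_{\ell-1}}{p_0}\Big\rangle\ge-2\log n .
\]
Convexity of $g_a$ and concavity of $J$ give $g(\bar p)\le2$ and $J(\bar p)\ge-2$. Since $x_0\ge(63/8)\bar p\ge e^2\bar p$, monotonicity and~\eqref{eq:g} give $g(x_0)\le0$. The distribution $x_0/9$ mixes $\bar p$ with the uniform distribution, which has weight $n\delta$. Concavity, Lemma~\ref{lem:raise} and~\eqref{eq:params} give $J(x_0/9)\ge-2-2n\delta\eta H\ge-17/8$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

Write $\Delta_k=V^\star-V_k$ and $g_k(\cdot)=g(\cdot\,;V_k)$. Lemma~\ref{lem:raise} and Proposition~\ref{prop:warm} show that $J(p;V_k)\le\Delta_k(s)\le1$ for all $p$. A point mass at $a$ has $J=r_a$. Hence
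\begin{equation}\label{eq:drift}
r_a(V_k)\le1,\qquad 0\le d_k\le1/t_k,\qquad g_{k+1}(x)\le g_k(x)+1/t_k\quad\text{for all }x>0 .
\end{equation}
Fix a state and an action $a$. In this subsection and the next, we write $v_k,\rho_k,\sigma_k$ for the entries at $a$, and $w_k=z_{k,a}$.

\begin{lemma}{Scalar Recursions.}\label{lem:scalar}
For $0\le k<K$,
\begin{equation}\label{eq:sigma}
v_k-\rho_k\le T\sigma_k\le v_k+2 .
\end{equation}
For $1\le k<K$, we have $v_k\le(1+\omega/t_{k-1})(v_{k-1}+3-\rho_k)$.
\end{lemma}

\noindent\textbf{Proof.} Put $b_j=(Wz_k)_j/(Wx_k)_j$, so that $\rho_k=\sum_jW_{ja}b_j$. By the definition of $y_k$,
\[
v_k-T\sigma_k=t_k\sum_jW_{ja}\log\Big(1+\frac{b_j-1}{t_k}\Big).
\]
Each logarithm lies between $-2/t_k$ and $b_j/t_k$, which proves~\eqref{eq:sigma}. For $k\ge1$ we have $x_{k-1}=(t_{k-1}x_k-z_k)/(t_{k-1}-1)$, and so
\[
g_{k-1,a}(x_k)-g_{k-1,a}(x_{k-1})=\sum_jW_{ja}\log\Big(1+\frac{1-b_j}{t_{k-1}-1}\Big)\le\frac{1-\rho_k}{t_{k-1}-1}\le\frac{2-\rho_k}{t_{k-1}} .
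\]
With~\eqref{eq:drift} this gives $g_{k,a}(x_k)\le(v_{k-1}+3-\rho_k)/t_{k-1}$. Multiply by $t_k=t_{k-1}+\omega$. \hfill$\square$

\medskip
\noindent\textbf{Proof of the proposition.} We show by induction on $k<K$ that
\begin{equation}\label{eq:energy}
w_{k+1}\le e^2t_K,\qquad (v_k)_+^2\le16+8T\log(w_{k+1}/\delta),\qquad v_k\le90L .
\end{equation}
We have $v_0\le0$ by Proposition~\ref{prop:warm}, and $w_0\le9\le e^2t_K$. For $k\ge1$, the hypothesis $v_{k-1}\le90L$ gives
\[
(\omega/t_{k-1})(v_{k-1}+3-\rho_k)\le(90L+3)/T\le1,
\]
so Lemma~\ref{lem:scalar} yields~\eqref{eq:feedback} at index $k$. In both cases $v_k\le90L+4$, and thus $\sigma_k\le1$ by~\eqref{eq:sigma}.

\emph{First claim.} If $w_k\ge et_k$, then $y_{k,a}\ge e$. By~\eqref{eq:g} and~\eqref{eq:drift}, $\sigma_k\le0$, and so $w_{k+1}\le w_k\le e^2t_K$. Otherwise $w_{k+1}\le ew_k\le e^2t_K$.

\emph{Second claim.} This is clear if $v_k\le4$, because $w_{k+1}\ge\delta$. Suppose $v_k>4$. Then $k\ge1$, and~\eqref{eq:feedback} gives $v_{k-1}\ge v_k+\rho_k-4>0$. Squaring, and then using $v_k>4$, \eqref{eq:sigma} and $w_{k+1}\ge w_ke^{\sigma_k}$, we find
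\[
v_{k-1}^2\ge v_k^2+2v_k(\rho_k-4)\ge v_k^2-8(v_k-\rho_k)\ge v_k^2-8T\sigma_k\ge v_k^2-8T\log\frac{w_{k+1}}{w_k}.
\]
The claim follows from the hypothesis $v_{k-1}^2\le16+8T\log(w_k/\delta)$.

\emph{Third claim.} The first two claims and~\eqref{eq:params} give $(v_k)_+^2\le16+8000L^2\le(90L)^2$. This completes the induction.

The argument applies to every action. By~\eqref{eq:sigma} and $z_k\ge\delta$, the whole vector therefore satisfies $z_{k+1}\le e^{(90L+2)/T}z_k$. Also $x_{k+1}\ge(1-1/T)x_k\ge e^{-2/T}x_k$. Since $W$ is nonnegative, $\rho_{k+1}\le e^{(90L+4)/T}\rho_k$. Both exponents are at most $1/10$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:curv}}\label{app:curv}

\noindent\textbf{Proof.} Put $\chi_{k,a}=(z_{k+1,a}-z_{k,a})^2/z_{k,a}$. The Cauchy-Schwarz inequality gives
\[
\big(W(z_{k+1}-z_k)\big)_j^2\le(Wz_k)_j\sum_aW_{ja}\chi_{k,a}.
\]
We have $t_k(x_{k+1}-y_k)=z_{k+1}-z_k$ and $y_k\ge0.999\,x_k$. Using $D(q'\|q)\le\sum_j(q'_j-q_j)^2/q_j$, we obtain
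\[
t_k^2\,D(Wx_{k+1}\|Wy_k)\le\frac1{0.999}\sum_a\rho_{k,a}\chi_{k,a}.
\]
On the other hand, Taylor's theorem and $z_{k+1}\le e^{1/10}z_k$ give
\[
D(z_{k+1}\|z_k)\ge\tfrac12e^{-1/10}\sum_a\chi_{k,a}\ge0.45\sum_a\chi_{k,a}.
\]
Since $0.4/0.999<0.45$, it suffices to prove $\sum_k\rho_k\chi_k\le0.4\,T\sum_k\chi_k$ for each fixed action. We prove the stronger statement
\begin{equation}\label{eq:charge}
\rho_k\chi_k\le\frac T5(\chi_k+\chi_{k-1})\qquad(0\le k<K),\quad\text{where }\chi_{-1}=0 .
\end{equation}

Only the case $\rho_k>T/5=200L$ needs an argument. As $\rho_0=1$, Proposition~\ref{prop:growth} then forces $k\ge11$. It also gives
\[
\sum_{i=1}^{10}\rho_{k-i}\ge\rho_k\sum_{i=1}^{10}e^{-i/10}\ge6\rho_k .
\]
Summing~\eqref{eq:feedback} over the indices $k-10,\dots,k-1$ yields $v_{k-1}\le90L+40-6\rho_k$. One more application gives $v_k\le v_{k-1}$. Since $90L+42\le\rho_k$, inequality~\eqref{eq:sigma} implies
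\[
\max\{\sigma_{k-1},\sigma_k\}\le-5\rho_k/T<-1 .
\]
In particular $\delta\le w_{k+1}\le w_k$, so $\chi_k\le w_k$. If $w_k=\delta$, then $\chi_k=0$ and~\eqref{eq:charge} holds. Otherwise the floor was inactive in the previous step, so $w_k=w_{k-1}e^{\sigma_{k-1}}$ and
\[
\chi_{k-1}=4w_k\sinh^2(\sigma_{k-1}/2)\ge w_k\sigma_{k-1}^2\ge\frac{5\rho_k}{T}\,\chi_k .
\]
This proves~\eqref{eq:charge}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:complete}}\label{app:complete}

\noindent\textbf{Proof.} Fix a state $s$. We extend $J(\cdot\,;V_k)$ to positive vectors by
\[
G_k(x)=\langle x,g_k(x)\rangle+\|x\|_1-1 .
\]
Put $\phi(m)=m\log m-m+1$. For positive $x,y$, a distribution $p>0$ and $m>0$, substitution gives
\begin{align}
G_k(x)&=G_k(y)+\langle g_k(y),x-y\rangle-D(Wx\|Wy),\label{eq:bregman}\\
G_k(mp)&=mJ(p;V_k)-\phi(m),\label{eq:scale}\\
G_{k+1}(x)&\ge G_k(x)-\|x\|_1\,d_k(s).\label{eq:shift}
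\end{align}
The last line uses $d_k\ge0$ at the successor states. We will also use $\max_{m>0}(cm-\phi(m))=e^c-1$. By Proposition~\ref{prop:warm} and~\eqref{eq:scale}, $G_0(x_0)\ge-153/8-\phi(9)\ge-31$.

\emph{The comparison policy.} Let $u=(1-n\delta)\pi^\star+\delta\mathbf 1$, a policy with entries at least $\delta$. We also write $u$ for its distribution at $s$. Concavity, Lemma~\ref{lem:raise} and~\eqref{eq:params} give $B_uV^\star\ge V^\star-\epsilon/(8H)$. Since $B_uV_k=B_uV^\star-\gamma P_u\Delta_k$, it follows that
\begin{equation}\label{eq:comp}
G_k(u)=J(u;V_k)\ge\Delta_k(s)-\gamma(P_u\Delta_k)(s)-\frac{\epsilon}{8H}.
\end{equation}

\emph{One step.} Here $\sigma_k$ again denotes the whole vector. We have $\sigma_k\le\log(z_{k+1}/z_k)$, with equality except at entries where $z_{k+1,a}=\delta\le u_a$. Therefore
\[
\langle\sigma_k,u-z_{k+1}\rangle\le\Big\langle\log\frac{z_{k+1}}{z_k},u-z_{k+1}\Big\rangle=D(u\|z_k)-D(u\|z_{k+1})-D(z_{k+1}\|z_k).
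\]
Apply~\eqref{eq:bregman} with $y=y_k$ to each of $x_{k+1}$, $x_k$ and $u$, and drop the divergence in the last two cases. As $t_kx_{k+1}=(t_k-1)x_k+z_{k+1}$, this gives
\[
G_k(u)+(t_k-1)G_k(x_k)\le t_kG_k(x_{k+1})+\langle g_k(y_k),u-z_{k+1}\rangle+t_kD(Wx_{k+1}\|Wy_k).
\]
Multiplying by $t_k$ and using $t_kg_k(y_k)=T\sigma_k$, we arrive at
\begin{equation}\label{eq:onestep}
\begin{split}
t_kG_k(u)\le{}&t_k^2G_k(x_{k+1})-t_k(t_k-1)G_k(x_k)+T\big(D(u\|z_k)-D(u\|z_{k+1})\big)\\
&+t_k^2D(Wx_{k+1}\|Wy_k)-TD(z_{k+1}\|z_k).
\end{split}
\end{equation}

\emph{Summation over time.} By Proposition~\ref{prop:curv}, the second line of~\eqref{eq:onestep} has a nonpositive sum. Moreover $D(u\|z_0)\le\log(1/\delta)+8\le T$ and $-t_0(t_0-1)G_0(x_0)\le31T^2$. Hence
\begin{equation}\label{eq:sum}
\sum_{k<K}t_kG_k(u)\le32T^2+\sum_{k=0}^{K-2}Q_k+t_{K-1}^2G_{K-1}(x_K),
\end{equation}
where $Q_k=t_k^2G_k(x_{k+1})-t_{k+1}(t_{k+1}-1)G_{k+1}(x_{k+1})$.

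To bound $Q_k$, put $m=\|x_{k+1}\|_1$ and $\kappa_k=J(\pi_{k+1};V_k)_+=t_kd_k(s)$. Recall that $0\le\kappa_k\le\Delta_k(s)\le1$. The number
\[
c_k=t_k^2-t_{k+1}(t_{k+1}-1)=(1-2\omega)t_k+\omega-\omega^2
\]
lies in $[t_k/2,\,t_k]$. By~\eqref{eq:shift} and~\eqref{eq:scale},
\[
Q_k\le c_k\big(m\kappa_k-\phi(m)\big)+t_km\kappa_k\le c_k\big(3m\kappa_k-\phi(m)\big)\le t_k(e^{3\kappa_k}-1)\le20t_k\kappa_k .
\]
The last step uses convexity on $[0,1]$ and $e^3-1<20$. Thus $Q_k\le20t_k^2(\Delta_k(s)-\Delta_{k+1}(s))$. In the same way, $G_{K-1}(x_K)\le e^{\kappa_{K-1}}-1\le20\Delta_{K-1}(s)$.

Let $E=\sum_{k<K}t_k\Delta_k$. Summing by parts in~\eqref{eq:sum}, and using $\Delta_0\le1$ and $t_k^2-t_{k-1}^2\le2\omega t_k$, we get
\begin{equation}\label{eq:final}
\sum_{k<K}t_kG_k(u)\le32T^2+20\Big(T^2\Delta_0(s)+\sum_{k=1}^{K-1}(t_k^2-t_{k-1}^2)\Delta_k(s)\Big)\le52T^2+\frac{E(s)}{2H}.
\end{equation}

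\emph{Contraction across states.} Put $\Sigma=\sum_{k<K}t_k\ge\omega K^2/2$, and choose $s$ to maximize the nonnegative vector $E$. By~\eqref{eq:comp}, the left side of~\eqref{eq:final} is then at least $\|E\|_\infty/H-\epsilon\Sigma/(8H)$. Rearranging gives $\|E\|_\infty\le104HT^2+\epsilon\Sigma/4$. The gaps $\Delta_k$ are nonincreasing in $k$, so
\[
\|\Delta_K\|_\infty\le\frac{\|E\|_\infty}{\Sigma}\le\frac{208HT^2}{\omega K^2}+\frac\epsilon4=16640\Big(\frac{HT}{K}\Big)^2+\frac\epsilon4 .
\]
This is at most $\epsilon$, because $K\ge150HT/\sqrt\epsilon$ and $16640/150^2<3/4$. \hfill$\square$

\end{document}
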